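# A Second-Order Gain of Wasserstein Regret Minimization Over Sample Average Approximation in Nondegenerate Two-Stage Linear Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether minimizing the worst-case *ex-ante* regret over a Wasserstein ball lowers the true expected cost relative to sample average approximation (SAA), and at which radius $\varepsilon$. We consider two-stage linear programs with rational data and right-hand side uncertainty, a positive $C^1$ density on a polytope, and a nondegenerate optimum and worst case. Let $N$ be the sample size, and let $h=\sqrt\varepsilon$ for balls of order $1$ and $h=\varepsilon$ for order $\infty$. We prove that (i) the expected cost equals that of SAA minus $(\gamma+o(1))h/N$, with $\gamma$ explicit, when $N^{-1/2}\log^2N\le h=o(N^{-1/3})$; (ii) $\gamma$ is always positive for order $\infty$, and is positive for order $1$ if the decision is scalar or the cost's slope jumps differ by a factor less than two; and (iii) when $\gamma>0$, the gain reaches order $N^{-4/3}$, the largest order that any decision rule can guarantee near the true density. For the newsvendor problem, we obtain the best radius in this regime in closed form.**

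***Index Terms*— Stochastic programming, distributional robustness, regret, higher-order asymptotics.**

## I. Introduction

A risk-neutral decision-maker judges a data-driven method by the expected cost of its decision under the true distribution. The default method is sample average approximation (SAA). Distributionally robust optimization (DRO), for example over a Wasserstein ball [2], [3], is often proposed as a better one.

However, SAA is hard to beat. Lam [4] shows, under regularity conditions, that DRO and regularization cannot improve the leading $1/N$ term of its optimality gap; see also [5]. For smooth costs, Gotoh, Kim and Lim [6] obtain a gain of order $N^{-2}$ from either a worst-case or a best-case model. Which of the two helps depends on the unknown distribution.

Cho and Yang [1] robustify the *ex-ante* regret instead of the cost. In their newsvendor experiment, a surrogate of this model has lower true regret than SAA at every intermediate radius tested. They prove consistency but no improvement over SAA, and they leave the choice of radius open. Fiechtner and Blanchet [7] give hardness results and algorithms for the exact model. For smooth costs, they identify opposing worst-case directions and find no first-order reason to depart from a unique SAA solution. Other work treats the newsvendor problem with balls of order $\infty$ [8] and regression under distribution shift [9].

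We know of no result showing that Wasserstein regret minimization beats SAA when the samples come from the true distribution. We prove one for the exact model of [1] and for its order-$\infty$ version. The setting is two-stage linear programs (LPs) with rational data, right-hand side uncertainty, a positive $C^1$ density, and the nondegeneracy conditions of Section II. Dimensions are fixed and $N\to\infty$. The results are as follows:

- First, we compute the second-order term of the expected true regret. It is always favorable for order $\infty$. For order $1$, it is favorable if the decision is scalar or the slope jumps of the cost differ by a factor less than two. In these cases, a radius sequence chosen without knowing the distribution beats SAA for all large $N$.
- Second, in these cases the gain reaches order $N^{-4/3}$, which is worth order $N^{2/3}$ extra samples. The radius is then of order $N^{-2/3}$ for order $1$ and $N^{-1/3}$ for order $\infty$. No decision rule guarantees a gain of larger order over a $C^1$ neighborhood of the density.
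- Third, for order $1$ and large $N$, the optimal value bounds the true regret with high probability already at radius $N^{-1}\log^4N$. Cost-based DRO of order $1$ returns the SAA solution with high probability at all the radii considered.

The mechanism is that opposing worst cases move samples in opposite directions across the kinks of the cost. Their leading biases cancel, and the net effect smooths the kinks. That smoothing improves the sample quantile at second order is classical [10], [11]. It has been extended to quantile regression [12] and tested on stochastic programs [13]. Our lower bound follows the idea of second-order minimax estimation [14]. The new parts are the smoothing effect of regret minimization in any dimension, and an invariance argument that controls the expected regret itself, beyond the variance of a linear approximation.

Section II states the assumptions and defines the gain. Section III linearizes the regret minimizer, Section IV proves the guarantees, and Section V treats the newsvendor problem.

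*Notation:* The samples $\hat\xi_1,\dots,\hat\xi_N$ are i.i.d. from $\mathbb P^\star$ and have empirical distribution $\hat{\mathbb P}$. Expectation over them is $\mathbb E$, and $\mathbb P\phi:=\int\phi\,d\mathbb P$. The Euclidean norm is $|\cdot|$. Transport is measured by an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The constant $C$ does not depend on $N$ or the radius and may change from line to line.

## II. Problem Setting

### A. Model and Assumptions

Let $g(x,y,\xi):=f(x,\xi)-f(y,\xi)$, and let $R(x):=\max_{y\in\mathcal X}\mathbb P^\star g(x,y,\cdot)$ be the true regret. Let $\hat{\mathcal P}_{\varepsilon,p}$ be the $p$-Wasserstein ball of distributions on $\Xi$ with center $\hat{\mathbb P}$ and radius $\varepsilon$. We study
$$\min_{x\in\mathcal X}\max_{y\in\mathcal X}\hat D(x,y),\qquad \hat D(x,y):=\sup_{\mathbb P\in\hat{\mathcal P}_{\varepsilon,p}}\mathbb Pg(x,y,\cdot).\tag{1}$$
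By strong duality [3, Th. 7] for $p=1$, and directly for $p=\infty$,
$$\begin{aligned}
p=1:&\quad \hat D=\min_{\lambda\ge0}\{\varepsilon\lambda+\hat{\mathbb P}G\},&& G(\xi):=\max_{\zeta:\,\xi+\zeta\in\Xi}\{g(x,y,\xi+\zeta)-\lambda\|\zeta\|\},\\
p=\infty:&\quad \hat D=\hat{\mathbb P}G,&& G(\xi):=\max_{\zeta:\,\xi+\zeta\in\Xi,\ \|\zeta\|\le\varepsilon}g(x,y,\xi+\zeta).
\end{aligned}\tag{2}$$
For $p=\infty$, (1) already has the inf-sup form for which [1] introduces its surrogate.

Let $\hat x_\varepsilon$ be the lexicographically smallest solution of (1), so that $\hat x_0$ is an SAA solution. Put $h:=\sqrt\varepsilon$ if $p=1$ and $h:=\varepsilon$ if $p=\infty$. Throughout,
$$N^{-1/2}\log^2N\le h=O(N^{-1/3}).\tag{3}$$

*Assumption 1:* The sets $\mathcal X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ are full-dimensional compact convex polytopes. The cost $f$ is the maximum of finitely many distinct pieces $\ell_k(x,\xi)=a_k^\top x+b_k^\top\xi+c_k$ with rational $a_k$. The density $\rho$ of $\mathbb P^\star$ is positive and $C^1$ on $\Xi$.

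By LP duality, the two-stage costs with right-hand side uncertainty in [1, Sec. IV-B] have this form when their data are rational.

Let $x^\star$ minimize $R$, and translate so that $x^\star=0$. The *cell* $\Xi_k$ is the set of $\xi\in\Xi$ at which piece $k$ is active, that is, $\ell_k(0,\xi)=f(0,\xi)$. A *kink* $j=(k,l)$ is a pair of full-dimensional cells, listed once, whose intersection $\mathcal F_j$ has dimension $m-1$. Define
$$\alpha_j:=a_l-a_k,\qquad s_j:=\|b_k-b_l\|_*,\qquad t_j(\xi):=\ell_k(0,\xi)-\ell_l(0,\xi),$$
$$\rho_j:=\frac1{|b_k-b_l|}\int_{\mathcal F_j}\rho,\qquad H:=\sum_j\rho_j\alpha_j\alpha_j^\top .$$
The integral uses surface measure. We call $s_j$ the *slope jump*.

*Assumption 2:* The point $x^\star$ is interior to $\mathcal X$, and $H\succ0$. For each $\xi\in\Xi$, there is $U\in\mathbb R^{m\times n}$ such that $a_k+U^\top b_k$ is the same for all pieces active at $(x^\star,\xi)$, and $U^\top$ annihilates the normal of every facet of $\Xi$ containing $\xi$.

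The last condition holds whenever $x^\star$ avoids finitely many hyperplanes determined by $f$ and $\Xi$. Indeed, consider the affine space of pairs $(x,\xi)$ on which given pieces tie and given constraints are tight. It projects either onto $\mathbb R^n$, in which case $U$ exists, or into a hyperplane.

Under Assumption 2, the cells have disjoint interiors. Let $a(\xi):=a_k$ on the interior of $\Xi_k$.

*Lemma 1:* Under Assumptions 1 and 2, there is a smooth matrix field $U$ such that $T_z\xi:=\xi+U(\xi)z$ is a diffeomorphism of $\Xi$ for small $z$. For all $\xi\in\Xi$ and small $x,y,z,\zeta$:

- $\xi+\zeta\in\Xi$ if and only if $T_z\xi+\zeta\in\Xi$;
- the same pieces are active at $(x,\xi+\zeta)$ and $(x+z,T_z\xi+\zeta)$;
- $g(x+z,y+z,T_z\xi+\zeta)=g(x,y,\xi+\zeta)$.

Moreover, $\mathbb P^\star a=0$ and $\nabla^2R(x)=H+O(|x|)$.

*Proof:* Each $\xi$ has a neighborhood on which the pieces and constraints inactive at $\xi$ stay uniformly inactive. Glue the matrices of Assumption 2 with a finite smooth partition of unity subordinate to these neighborhoods. Then $U(\xi)$ satisfies the equations of Assumption 2 for all pieces and constraints within a fixed margin of being active at $\xi$. Hence the shift by $(z,U(\xi)z)$ changes these pieces by a common amount and leaves these constraints unchanged. This gives the three properties. The map $T_z$ is $C^1$-close to the identity and preserves the interior and the boundary of $\Xi$, so it is a diffeomorphism of $\Xi$.

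It follows that $\nabla R(x)=\sum_ka_k\mathbb P^\star(T_x\Xi_k)$, which vanishes at $0$. The interface $T_x\mathcal F_j$ lies in $\{t_j=\alpha_j^\top x\}$. Differentiating the cell probabilities therefore gives the formula for $H$ with $T_x\mathcal F_j$ in place of $\mathcal F_j$, and this expression is Lipschitz in $x$. ■

By Lemma 1, pieces whose cells have empty interior are redundant near $x^\star$, and we discard them there. Kinks with $\alpha_j=0$ contribute nothing below and are omitted from all sums and conditions. After a linear change of the decision variable, we assume $H=I$. Put $\sigma^2:=\mathbb P^\star|a|^2>0$.

### B. The Limiting Worst Case

We will see that the benchmark $y=-hw$ inflicts regret approximately $h^2\psi(w)$ on $x^\star$. For $p=\infty$,
$$\psi(w):=\sum_j\rho_js_j|\alpha_j^\top w|-\tfrac12|w|^2 .$$
For $p=1$, we set $\psi(w):=\inf_{\lambda>0}\Psi(w,\lambda)$, where
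$$\Psi(w,\lambda):=\lambda-\tfrac12w^\top M_\lambda w,\qquad M_\lambda:=\sum_j\big(2-\max\{1,s_j/\lambda\}\big)\rho_j\alpha_j\alpha_j^\top .$$
Let $\lambda^\star$ be the smallest $\lambda$ with $M_\lambda\succeq0$. In both cases, let $\psi^\star:=\max\psi$ and $\Omega:=\arg\max\psi$. Divide the kinks into the finest *groups* whose vectors $\alpha_j$ span linearly independent subspaces.

*Assumption 3:* If $p=1$, the kernel of $M_{\lambda^\star}$ is a line and $\lambda^\star\ne s_j$ for all $j$. If $p=\infty$, any two elements of $\Omega$ have equal or opposite sign patterns $(\operatorname{sgn}\alpha_j^\top\omega)_j$ on each group.

*Remark 1:* For $p=\infty$, Assumption 3 always holds for scalar decisions and for multi-item newsvendor costs. It can fail in symmetric instances, but for fixed $(\alpha_j,\rho_j)_j$ it fails only on a null set of slope jumps $(s_j)_j$.

For $p=\infty$, a forbidden tie makes $\sum_{i\in J,\,j\notin J}\pm\rho_i\rho_js_is_j\alpha_i^\top\alpha_j$ vanish for a nonempty proper part $J$ of a group. This polynomial in $s$ is nonzero, since otherwise the group would split.

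For $p=1$, put $z=s/\lambda^\star$ and fix the set $\{j:z_j>1\}$. Then $\det M_{\lambda^\star}$ is a nonzero multi-affine, hence square-free, polynomial in those $z_j$. Its singular zeros, and its zeros with another coordinate equal to $1$, have codimension at least two. The rays through them form a null set containing all failures.

Under Assumption 3, $\Omega=\{\pm\omega_1\pm\dots\pm\omega_d\}$ for nonzero orthogonal vectors $\omega_k$, and each $\alpha_j$ is orthogonal to all but at most one of them. Let $L:=\operatorname{span}\Omega$. We verify this structure and define three matrices $K,\Pi,M$.

*Case $p=\infty$.* As $H=I$, the spans of the groups are orthogonal, so $\psi$ separates over them. A maximizer cannot lie on a convex kink of $\psi$. Thus $\alpha_j^\top\omega\neq0$ and $\omega=\sum_j\rho_js_j\operatorname{sgn}(\alpha_j^\top\omega)\alpha_j$, which gives the structure. Set $K:=I$, let $\Pi$ be the orthogonal projection onto $L$, and set $M:=I-\Pi$.

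*Case $p=1$.* Let $M:=M_{\lambda^\star}$, and let $M'$ be the derivative of $M_\lambda$ at $\lambda^\star$. We have $\psi(w)\le\Psi(w,\lambda^\star)\le\lambda^\star$. By convexity in $\lambda$, equality holds throughout exactly when $Mw=0$ and $w^\top M'w=2$. The form $M'$ is positive on $\ker M\setminus\{0\}$, because $w^\top M'w=0$ implies $w^\top Mw=|w|^2$. So $\Omega=\{\pm\omega_1\}$ and $\psi^\star=\lambda^\star$. The same holds if $\lambda$ is restricted to an interval around $\lambda^\star$. Set
$$K:=M+\tfrac12\lambda^\star M'\omega_1\omega_1^\top M',\qquad \Pi:=\tfrac12M'\omega_1\omega_1^\top .$$
Here $\partial_\lambda^2\Psi(\omega,\lambda^\star)=2/\lambda^\star$ and $K\omega=\lambda^\star M'\omega$ for $\omega\in\Omega$.

In both cases, $\psi^\star>0$, the function $\psi$ is smooth near $\Omega$, and $\nabla^2\psi=-K\prec0$ on $\Omega$. Also, $\Pi$ projects onto $KL$ along $L^\perp$, and $M=(I-\Pi)K$ satisfies $0\preceq M\preceq I$ and $\ker M=L$.

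Let $(\theta_j,o_j):=(\max\{1,s_j/\lambda\},0)$ for $p=1$ and $(\theta_j,o_j):=(1,s_j\operatorname{sgn}\alpha_j^\top w)$ for $p=\infty$. For $u\in\mathbb R^n$, put
$$q_j:=\alpha_j^\top(u-w)+o_j,\qquad r_j:=q_j+\theta_j\alpha_j^\top w,\qquad \langle\phi\rangle_j:=\int_0^1\phi\big(q_j+\tau(r_j-q_j)\big)d\tau .$$
Evaluating these at $u=0$, $w=\omega\in\Omega$ and $\lambda=\lambda^\star$, define the matrix
$$\mathcal L_j(\phi):=\phi(r_j)M+\frac{(\theta_j-1)\phi(r_j)+\phi(q_j)}{\theta_j}(I-\Pi-M)+\langle\phi\rangle_j\Pi.\tag{4}$$
For even $\phi$, it does not depend on $\omega$. With $\mathcal K_j(t):=\mathcal L_j(\mathbf 1\{|\cdot|>t\})$, the gain constant is
$$\gamma:=\frac14\sum_j\rho_j\int_0^\infty\Big(|\alpha_j|^2-\big|(I-\mathcal K_j(t))\alpha_j\big|^2\Big)dt.\tag{5}$$

*Proposition 1:* Under Assumptions 1–3, $\gamma>0$ in each of these cases:

- $p=\infty$;
- $p=1$ and $n=1$;
- $p=1$ and $s_j>\lambda^\star$ whenever $\alpha_j^\top\omega_1\ne0$. This holds if $\max_js_j<2\min_js_j$.

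*Proof:* In each case $\Pi$ is an orthogonal projection. In the third, this is because $\lambda^\star M'\omega_1=(2I-M)\omega_1=2\omega_1$. The sufficient condition follows from $\lambda^\star\le\max_js_j/2$.

Hence $M$, $I-\Pi-M$ and $\Pi$ are positive semidefinite and sum to $I$. Their coefficients in $\mathcal K_j(t)$ lie in $[0,1]$, so $0\preceq\mathcal K_j(t)\preceq I$. The integrand in (5) is therefore at least
$$\alpha_j^\top\mathcal K_j(t)\alpha_j\ge\langle\mathbf 1\{|\cdot|>t\}\rangle_j\,|\Pi\alpha_j|^2\ge0 .$$
Some $j$ has $\alpha_j^\top\omega\ne0$, and for this $j$ the bound is positive for small $t$. ■

## III. Linearization of the Regret Minimizer

We use three small quantities:
$$\nu:=h^{-1}\sqrt{\log N/N},\qquad \eta:=h+\nu\sqrt h,\qquad \delta:=h+\nu^{3/2}\sqrt h .$$
By (3), $\eta\nu\le\delta\le\eta\le\nu\to0$ for large $N$.

### A. Reduction to the Kinks

Fix $C_0>0$ and a compact interval $\Lambda\subset(0,\infty)$. Write $x=hu$ and $y=h(u-w)$, with $|u|,|w|\le2C_0$ and $\lambda\in\Lambda$. Since $g=O(h)$, every maximizer $\zeta$ in (2) is $O(h)$. For large $C_1$, only pieces within $C_1h$ of $f(0,\xi)$ can then affect $G(\xi)$.

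Let $\mathcal B(r)$ be the set where at least two pieces are within $r$ of $f(0,\xi)$. Put $\mathcal B:=\mathcal B(C_1h)$ and $\mathcal C_k:=\Xi_k\setminus\mathcal B$. Let $\mathcal Y$ be the set of points lying in three cells, or in two cells and on $\partial\Xi$. It has dimension at most $m-2$, because two cells sharing an $(m-1)$-dimensional set cover a neighborhood of its generic point. Let $\mathcal Z$ be the part of $\mathcal B$ within distance $C_2h$ of $\mathcal Y$.

The distance to a nonempty polyhedron is at most a constant times the largest constraint violation [16]. So, for large $C_2$ and small $h$, each point of $\mathcal B\setminus\mathcal Z$ is farther than $C_1h$ from $\partial\Xi$. It also has exactly two pieces within $C_1h$ of the maximum, and they form a kink. Thus $\mathcal B\setminus\mathcal Z$ splits into strips $S_j$.

Each $S_j$ differs from the right prism over $\mathcal F_j$ with $|t_j|\le C_1h$ only within distance $O(h)$ of $\mathcal Y$. Consequently, $\mathbb P^\star(\mathcal B)=O(h)$, $\mathbb P^\star(\mathcal Z)=O(h^2)$, and
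$$\mathbb P^\star[\mathbf 1_{S_j}\phi(t_j)]=\rho_j\int_{-C_1h}^{C_1h}\phi+O(h^2\sup|\phi|).\tag{6}$$

Let $\mathcal G$ be the event that, for all $r\ge0$, all $j$ and all intervals $J$,
$$|\hat{\mathbb P}a|\le Ch\nu,\qquad \hat{\mathbb P}(\mathcal Z)\le Ch^2,\qquad \hat{\mathbb P}(\mathcal B(r))\le C(r+h),$$
$$|(\hat{\mathbb P}-\mathbb P^\star)(S_j\cap\{t_j\in J\})|\le C\big(h\nu|J|^{1/2}+h^2\nu^2\big).$$
Bernstein's inequality and a union bound over a grid of mesh $1/N$ give $\Pr(\mathcal G)\ge1-N^{-10}$ for suitable constants. The constant in the third bound does not depend on $C_0$. All estimates in this section hold uniformly on $\mathcal G$.

Define
$$V_j(t):=h^{-1}\hat{\mathbb P}\big[\mathbf 1_{S_j}(\mathbf 1\{t_j>0\}-\mathbf 1\{t_j>ht\})\big]-\rho_jt .$$
By (6) and the definition of $\mathcal G$, on $[-C_1,C_1]$ we have
$$V_j=O(\eta),\qquad V_j(t)-V_j(t')=O(\delta)\ \text{ if }t-t'=O(\nu).\tag{7}$$

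*Lemma 2:* Let Assumptions 1 and 2 hold, and put $\tilde u:=u+\hat{\mathbb P}a/h$. On $\mathcal G$, for $p=1$,
$$h^{-2}(\varepsilon\lambda+\hat{\mathbb P}G)=\tilde u^\top w+\Psi(w,\lambda)+\Gamma+\Theta,\qquad \Gamma:=\sum_j\frac1{\theta_j}\int_{q_j}^{r_j}V_j,\tag{8}$$
where $\Theta$ is $O(h)$ and $O(h)$-Lipschitz in $(u,w,\lambda)$. For $p=\infty$, (8) holds with $\varepsilon\lambda$ omitted and $\psi$ in place of $\Psi$. With a remainder $\Theta_0$ of the same kind,
$$h^{-2}\hat{\mathbb P}g(hu,0,\cdot)=u^\top\hat{\mathbb P}a/h+\tfrac12|u|^2+\sum_j\int_0^{\alpha_j^\top u}V_j+\Theta_0.\tag{9}$$

*Proof:* On $\mathcal C_k$, we have $G=a^\top(x-y)$.

Near a point of $S_j$,
$$g=a_l^\top(x-y)+(t_j-\alpha_j^\top x)_+-(t_j-\alpha_j^\top y)_+ .$$
This is a ramp of slope $\pm1$ in $t_j$, with its higher end at $\alpha_j^\top y$. Changing $t_j$ by one unit requires a move of norm $1/s_j$. For $p=1$, the maximization in (2) therefore keeps the higher end fixed and stretches the ramp by the factor $\theta_j$. For $p=\infty$, it translates the ramp by $ho_j$. In both cases,
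$$G-a^\top(x-y)=\frac h{\theta_j}\int_{q_j}^{r_j}\big(\mathbf 1\{t_j>0\}-\mathbf 1\{t_j>ht\}\big)dt .$$
So strip $j$ contributes $\theta_j^{-1}\int_{q_j}^{r_j}(\rho_jt+V_j(t))dt$ to (8). The terms $\rho_jt$ sum to $u^\top w-\frac12w^\top M_\lambda w$ for $p=1$, and to $u^\top w+\psi(w)$ for $p=\infty$.

On $\mathcal Z$, the function $G-a^\top(x-y)$ is $O(h)$ and $O(h)$-Lipschitz in $(u,w,\lambda)$. Since $\hat{\mathbb P}(\mathcal Z)=O(h^2)$, this gives $\Theta$. The same computation with $\theta_j=1$, $o_j=0$ and $w=u$ gives (9). ■

### B. The Implicit Smoothing

Define the bounded function
$$\chi(\xi):=\tfrac12\sum_j\mathbf 1_{S_j}(\xi)\operatorname{sgn}(t_j(\xi))\,\mathcal K_j(|t_j(\xi)|/h)\,\alpha_j .$$

*Proposition 2:* Let Assumptions 1–3 and (3) hold. On $\mathcal G$, the optimal value of (1) is $(\psi^\star+o(1))h^2$, both $\hat x_0$ and $\hat x_\varepsilon$ are $O(h\nu)$, and
$$\hat x_0=-\hat{\mathbb P}a+O(h\delta),\qquad \hat x_\varepsilon=-\hat{\mathbb P}(a+\chi)+O(h\delta).\tag{10}$$
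For large $N$, both decisions also have two invariance properties.

- **(L)** Two samples in $\mathcal G$ with the same points in $\mathcal B$ and the same $\hat{\mathbb P}a$ give the same decision.
- **(T)** If $|z|=N^{-4}$ and a sample and its image under $T_z$ both lie in $\mathcal G$, applying $T_z$ shifts the decision by $z$.

*Proof:* By (9) and convexity, every SAA solution $hu$ has $u=o(1)$. Its optimality condition and the first bound in (7) give $\tilde u=O(\eta)$, so $u=O(\nu)$. The second bound in (7), with $V_j(0)=0$, then gives $\tilde u=O(\delta)$. We turn to $\hat x_\varepsilon$.

*Step 1: Localization.* For $|x|\le h$,
$$\hat D(x,y)\le\hat{\mathbb P}g(x,y,\cdot)+Ch(h+|y|),$$
with $C$ independent of $C_0$. For $p=1$, this holds because $g$ is Lipschitz in $\xi$. For $p=\infty$, moving a sample changes $g$ by $O(h)$, and only samples in $\mathcal B(C(h+|y|))$ can change it.

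By (9) and convexity, $\hat{\mathbb P}g(x,0,\cdot)\le h^2$, and $\hat{\mathbb P}g(y,0,\cdot)\ge C_0h|y|/3$ when $|y|\ge C_0h$. For large $C_0$, such $y$ satisfy $\hat D(x,y)<0=\hat D(x,x)$ and can be ignored.

Put $\mathcal D(u,w):=h^{-2}\hat D(hu,h(u-w))$. For $p=1$, take $\Lambda$ around $\lambda^\star$ and containing no $s_j$. The left side of (8) is convex in $\lambda$ and equals $u^\top w+\Psi+O(\nu)$ on $\Lambda$. For $w$ near $\Omega$, its minimizers over $\lambda\ge0$ are thus interior to $\Lambda$. For other $w$, minimizing over $\Lambda$ gives an upper bound on $\mathcal D$ that stays a fixed amount below $\psi^\star$ when $u$ is small.

For both orders and for $u$ in a small fixed ball, all maximizers $w$ therefore lie near $\Omega$, and
$$\max_w\mathcal D(u,w)=\max_{w\text{ near }\Omega}\{u^\top w+\psi(w)\}+O(\nu).$$
The maximum on the right equals $\psi^\star$ at $u=0$. It is at least $\psi^\star+|u|^2/C$, as one sees by choosing $\omega\in\Omega$ with $u^\top\omega\ge0$ and adding a small multiple of $u$. By convexity of (1), every solution $hu$ has $u=o(1)$, and its maximizers $w$ are within $o(1)$ of $\Omega$. This gives the optimal value.

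Near its solutions, the objective of (1) is thus determined by $\hat{\mathbb P}G$ with $x,y,\zeta=O(h)$ and $\lambda\in\Lambda$. Property (L) follows from $G=a^\top(x-y)$ outside $\mathcal B$. Property (T) follows from Lemma 1, since lexicographic selection commutes with translations. The same reasoning applies to $\hat x_0$, with $g$ in place of $G$.

*Step 2: The perturbation.* Let $\mathcal E:=\mathcal D-\tilde u^\top w-\psi(w)$ and fix $\omega\in\Omega$. Evaluating at $(0,\omega,\lambda^\star)$, let $\Gamma_\omega$ be the value of $\Gamma$, and put
$$A_\omega:=\sum_j\frac{V_j(r_j)-V_j(q_j)}{\theta_j}\alpha_j,\qquad B_\omega:=\sum_j\frac{(\theta_j-1)V_j(r_j)+V_j(q_j)}{\theta_j}\alpha_j .$$
We claim the following.

(a) On a fixed neighborhood of $(0,\omega)$, $\mathcal E$ is $O(\eta)$ and $O(\eta)$-Lipschitz.

(b) Within distance $O(\nu)$ of $(0,\omega)$, we have $\mathcal E=\Gamma_\omega+O(\delta)$. There, $\mathcal E-A_\omega^\top u-B_\omega'^\top w$ is $O(\delta)$-Lipschitz for some $B'_\omega\in B_\omega+KL$.

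By (7), $\Gamma+\Theta$ is $O(\eta)$ and $O(\eta)$-Lipschitz. Within distance $O(\nu)$ of $(0,\omega,\lambda^\star)$, it equals $\Gamma_\omega+O(\delta)$, because $\eta\nu\le\delta$. There it differs by an $O(\delta)$-Lipschitz function from a linear function with gradient $(A_\omega,B_\omega,\beta_\omega)$, where $\beta_\omega=O(\eta)$. This proves the claims for $p=\infty$, where $\lambda$ is absent.

For $p=1$, optimality of a multiplier $\lambda$ gives $\partial_\lambda\Psi=O(\eta)$. So $\lambda-\lambda(w)=O(\eta)$, where $\lambda(w)$ minimizes $\Psi(w,\cdot)$. The value estimates follow.

The function $\mathcal D$ is Lipschitz, hence differentiable almost everywhere. At such a point, $(\nabla\mathcal D,0)$ is a Fréchet subgradient of (8), because (8) dominates $\mathcal D$ and touches it at the optimal $\lambda$. This gives $\nabla\mathcal E=O(\eta)$ and proves (a). In the smaller neighborhood, its $\lambda$-component gives $\lambda-\lambda(w)=-\lambda^\star\beta_\omega/2+O(\delta)$. The other components then give
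$$\nabla\mathcal E=\big(A_\omega,\ B_\omega+\tfrac12\beta_\omega K\omega\big)+O(\delta),$$
which proves (b).

*Step 3: A first estimate.* Let $hu=\hat x_\varepsilon$. The subdifferential of a maximum of convex functions, continuous over a compact index set, is the convex hull of the subdifferentials at the maximizers [17, Ch. D]. So there are maximizers $w^i=\omega^i+z^i$, with $\omega^i\in\Omega$ and $z^i=o(1)$, and convex weights $\pi_i$ under which suitable subgradients in $x$ average to zero.

By (a), maximality of $w^i$ gives $\tilde u+\nabla\psi(w^i)=O(\eta)$. Thus $z^i=K^{-1}\tilde u+o(|\tilde u|)+O(\eta)$. Varying $x$ with $y$ fixed moves $u$ and $w$ together, so the corresponding subgradient of $\mathcal D$ is $w^i+O(\eta)$. Hence
$$K^{-1}\tilde u+\sum_i\pi_i\omega^i=o(|\tilde u|)+O(\eta).\tag{11}$$
In particular, $\sum_i\pi_i\omega^i=o(1)$, so each $\omega_k$ occurs with both signs among the $\omega^i$.

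Now use $\mathcal D(u,w^i)\ge\mathcal D(u,\omega')$, where $\omega'$ is $\omega^i$ with the sign of $\omega_k$ reversed. Applying this for both signs gives $\omega_k^\top\tilde u=o(|\tilde u|)+O(\eta)$. This bounds $\Pi\tilde u$, while (11) bounds $(I-\Pi)\tilde u$. Therefore $\tilde u$ and all $z^i$ are $O(\eta)$, and $u=O(\nu)$. Moreover, each sign of each $\omega_k$ has total weight $\frac12+O(\eta)$.

*Step 4: The expansion.* Repeating Step 3 with (b) gives
$$\tilde u-Kz^i+B'_{\omega^i}=O(\delta),\qquad \sum_i\pi_i\big(\omega^i+z^i+A_{\omega^i}\big)=O(\delta).\tag{12}$$
Let $\bar V_j$ be the even part of $V_j$. Define $\bar A,\bar B$ like $A_\omega,B_\omega$, with $\bar V_j$ in place of $V_j$. Each pair $(q_j,r_j)$ depends on at most one sign in $\omega$, and is negated when that sign is reversed. So the $\pi$-averages of $A_{\omega^i}$ and $B_{\omega^i}$ are $\bar A+O(\eta^2)$ and $\bar B+O(\eta^2)$.

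Multiply the first equation in (12) by $I-\Pi$, average, and use the second:
$$(I-\Pi)\tilde u=-M\bar A-(I-\Pi)\bar B+O(\delta).$$
Next, $\Gamma_\omega=\sum_j(\alpha_j^\top\omega)\langle V_j\rangle_j$. Changing the sign of $\omega_k$ from $-$ to $+$ increases it by $2\omega_k^\top\sum_j\langle\bar V_j\rangle_j\alpha_j$. The comparison of values for both signs now gives
$$\Pi\tilde u=-\Pi\sum_j\langle\bar V_j\rangle_j\alpha_j+O(\delta).$$
Adding the last two displays and using (4), we get $\tilde u=-\sum_j\mathcal L_j(\bar V_j)\alpha_j+O(\delta)$. Almost surely, at $q_j$, at $r_j$, and at almost every other $t$,
$$h\bar V_j(t)=\tfrac12\hat{\mathbb P}\big[\mathbf 1_{S_j}\operatorname{sgn}(t_j)\mathbf 1\{|t_j|<h|t|\}\big].$$
After removing a null set from $\mathcal G$, we obtain $h\tilde u=-\hat{\mathbb P}\chi+O(h\delta)$, which is (10). ■

## IV. Performance Guarantees

### A. Improvement Over SAA

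Proposition 2 alone does not determine the expected regret. Its remainder bound is at least $N^{-3/4}$, so the Cauchy–Schwarz bound on the covariance with $\hat{\mathbb P}a$ is at least $N^{-5/4}$. This exceeds the gain. The invariance properties remove the difficulty.

*Lemma 3:* Let Assumptions 1–3 and (3) hold. Put $\Delta:=\hat x_\varepsilon+\hat{\mathbb P}(a+\chi)$, and let $\varpi$ be the modulus of continuity of $\nabla\rho$. Uniformly over scalar functions $\phi$ with $|\phi|\le1$,
$$\mathbb E\big[\Delta\,(\hat{\mathbb P}-\mathbb P^\star)\phi\big]=O(\mu),\qquad \mu:=h\delta\sqrt{h/N}+\big(\varpi(Ch)+h\big)h/N .$$
The same holds for $\hat x_0$, with $\chi$ replaced by $0$.

*Proof:* The statistic $\Delta$ is bounded and symmetric, satisfies (L), and has $L^2$ norm $O(h\delta)$. The components of its Hoeffding decomposition [18, Ch. 11] are orthogonal. By symmetry, each component of order $i$ therefore has norm $O\big(h\delta\binom Ni^{-1/2}\big)$.

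Let $e(\xi):=\mathbb E[\Delta\mid\hat\xi_1=\xi]-\mathbb E\Delta$ be the first component. The quantity to bound is $\mathbb P^\star(e\phi)$, and the Cauchy–Schwarz inequality gives $\mathbb P^\star(|e|\mathbf 1_{\mathcal B})=O(\mu)$. Let $e_k$ be the mean of $e$ on $\mathcal C_k$. By (L), $\mathbb P^\star(|e-e_k|\mathbf 1_{\mathcal C_k})=O(N^{-10})$. Thus, for bounded $\phi$,
$$\mathbb P^\star(e\phi)=\sum_k\mathbb P^\star(\phi\mathbf 1_{\mathcal C_k})\,e_k+O(\mu).\tag{13}$$
It remains to show that $e_k=O(\mu)$. For a vector $v$ indexed by the cells, put $\mathcal J(v):=(\sum_kv_k,\sum_kv_ka_k)$. We prove $\sum_kv_ke_k=O(\mu)$ for three types of $v$.

*Constants.* Take $\phi=1$ in (13). The vector $v_k=\mathbb P^\star(\mathcal C_k)$ has the required property, and $\mathcal J(v)=(1,0)+O(h)$.

*Shifts.* Let $\iota$ be a coordinate unit vector and $z=N^{-4}\iota$. Write the density of $T_z\xi$ as $\rho\,(1+N^{-4}\phi)$, so that $\mathbb P^\star\phi=0$. By the change-of-variables formula, $\phi$ is bounded, and $\rho\phi$ oscillates by $O(\varpi(Ch)+h)$ over distances $O(h)$. On $S_j$, the function $\chi$ is odd in $t_j$. Reflection in the prism over $\mathcal F_j$ therefore gives
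$$\mathbb P^\star(\chi\phi)=O\big(h\varpi(Ch)+h^2\big).$$
By Lemma 1, $\mathbb P^\star(a\phi)=N^4\nabla R(-z)=-\iota+O(N^{-4})$.

The likelihood ratio of the shifted sample is $1+N^{-3}\hat{\mathbb P}\phi+O(N^{-6})$. By (T), the shift changes the expected decision by $z+O(N^{-10})$. Hence
$$\iota+O(N^{-2})=N\,\mathbb E[\hat x_\varepsilon\hat{\mathbb P}\phi]=-\mathbb P^\star((a+\chi)\phi)+N\mathbb P^\star(e\phi),$$
and so $\mathbb P^\star(e\phi)=O(\mu)$. By (13), the vector $v_k=\mathbb P^\star(\phi\mathbf 1_{\mathcal C_k})$ has the required property, and $\mathcal J(v)=(0,-\iota)+O(h)$.

*Integer relations.* Let $v$ be a fixed integer vector in $\ker\mathcal J$. Its positive and negative parts define two lists of sets $\mathcal C_k$ of the same length. Condition the first few samples to lie in the sets of one list, and then of the other. Both events have probability bounded below. By (L), the two conditional means of $\Delta$ differ by $O(N^{-10})$. By the Hoeffding decomposition, they differ by $\sum_kv_ke_k+O(h\delta/N)$. So $v$ has the required property.

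The original $a_k$ are rational, so $\ker\mathcal J$ has an integer basis. Every bounded vector is therefore a combination of the three types with bounded coefficients. Hence $e_k=O(\mu)$. The proof for $\hat x_0$ is the same. ■

*Theorem 1:* Under Assumptions 1–3 and (3),
$$\mathbb ER(\hat x_0)=\frac{\sigma^2}{2N}+\frac hN\epsilon_N,\qquad \mathbb ER(\hat x_\varepsilon)=\frac{\sigma^2}{2N}-\frac hN(\gamma+\epsilon_N'),$$
where
$$|\epsilon_N|+|\epsilon_N'|\le C\big(\sqrt{Nh^3}+Nh^3\big)+o(1).$$
In particular, suppose that $\gamma>0$, as in Proposition 1, and that $h=o(N^{-1/3})$. Then, for all large $N$, regret minimization has strictly lower expected true cost than SAA, and the difference is $(\gamma+o(1))h/N$.

*Proof:* By Lemma 1 and Proposition 2, $\mathbb ER(\hat x_\varepsilon)=\frac12\mathbb E|\hat x_\varepsilon|^2+O(h^3\nu^3)$. By (6), $\mathbb P^\star\chi=O(h^2)$. Expanding the square and applying Lemma 3 gives
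$$\mathbb ER(\hat x_\varepsilon)=\frac{\mathbb P^\star|a+\chi|^2}{2N}+\frac{|\mathbb P^\star\chi|^2}2+O\big(\mu+h^3\delta+h^2\delta^2+h^3\nu^3\big).\tag{14}$$
On $S_j$,
$$a+\chi=\tfrac12(a_k+a_l)-\tfrac12\operatorname{sgn}(t_j)\big(I-\mathcal K_j(|t_j|/h)\big)\alpha_j .$$
The cross term in its square is odd in $t_j$. So (5) and (6) give $\mathbb P^\star|a+\chi|^2=\sigma^2-2\gamma h+O(h^2)$.

Finally, (3) implies
$$h\delta\le\big(\sqrt{Nh^3}+\log^{-1/4}N\big)\sqrt{h/N},\qquad h^3\nu^3\le\frac hN\log^{-1/2}N .$$
Together with $h^4=(Nh^3)h/N$, these bound the remaining terms of (14). For $\hat x_0$, take $\chi=0$. ■

For example, one may use $\varepsilon=N^{-4/5}$ for $p=1$ and $\varepsilon=N^{-2/5}$ for $p=\infty$. These radii do not depend on $\mathbb P^\star$, although the sample size from which the improvement holds does.

*Corollary 1:* Under Assumptions 1–3 and (3), the following hold for large $N$ with probability at least $1-2N^{-10}$.

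(i) The true regret $R(\hat x_\varepsilon)$ is at most the optimal value of (1).

(ii) For $p=1$, minimizing the worst-case expected cost over the same ball gives exactly the SAA solutions.

*Proof:* On $\mathcal G$, we have $R(\hat x_\varepsilon)=O(h^2\nu^2)$, while the optimal value is $(\psi^\star+o(1))h^2$. This proves (i).

For (ii), we use the familiar Lipschitz regularization argument [2, Sec. 6]. For $x$ near $x^\star$, the function $f(x,\cdot)$ has Lipschitz constant $\max_k\|b_k\|_*$, the maximum being over full-dimensional cells. Except with exponentially small probability, a fixed fraction of the samples lies deep inside a cell attaining it. Moving these samples shows that the worst-case expected cost near $x^\star$ is $\hat{\mathbb P}f(x,\cdot)+\varepsilon\max_k\|b_k\|_*$. Convexity gives the claim. ■

The certificate in [1, Prop. 3] rests on the ball containing $\mathbb P^\star$. For a bounded density, this requires a radius of order at least $N^{-1/m}$. For $p=1$ and large $N$, part (i) applies at radius $N^{-1}\log^4N$ in every fixed dimension.

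### B. Optimality of the Order of the Gain

Let $\mathcal U$ be the set of densities within $C^1$ distance $\eta_0$ of $\rho$. For a decision rule $\tilde x$ and $\tilde\rho\in\mathcal U$, let $\operatorname{Gain}(\tilde x,\tilde\rho)$ be $\mathbb ER(\hat x_0)-\mathbb ER(\tilde x)$ when the true density is $\tilde\rho$.

*Theorem 2:* Let Assumptions 1–3 hold with $\gamma>0$. For all sufficiently small $\eta_0,c_0>0$, there is $C$ such that, with $h=c_0N^{-1/3}$ and $N$ large,
$$\tfrac12\gamma c_0N^{-4/3}\le\inf_{\tilde\rho\in\mathcal U}\operatorname{Gain}(\hat x_\varepsilon,\tilde\rho)\le\sup_{\tilde x}\inf_{\tilde\rho\in\mathcal U}\operatorname{Gain}(\tilde x,\tilde\rho)\le CN^{-4/3}.$$
The supremum is over all decision rules, including those that know $\mathcal U$.

*Proof:* For small $\eta_0$, the true solution stays near $x^\star$. By Lemma 1, the cells keep their combinatorial structure and the same field $U$ applies. The weights $\rho_j$ vary continuously. Assumption 3 persists, because it asserts a simple eigenvalue or finitely many strict inequalities. Hence $\Omega$, $K$ and $\gamma$ vary continuously, and the preceding estimates are uniform on $\mathcal U$. The only change is that $\varpi$ increases by at most $2\eta_0$, which adds $C\eta_0$ to the error bound of Theorem 1. This proves the first inequality.

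For the last inequality, put $b:=N^{-1/3}$. Extend $a$ to $\mathbb R^m$ using the same pieces, mollify it at scale $b$, and center it under $\mathbb P^\star$. The result $a^\circ$ is bounded, has gradient $O(1/b)$, and satisfies $\mathbb P^\star|a^\circ-a|=O(b)$. For small $c_1$, the densities
$$\rho_\vartheta:=\rho\,(1+\vartheta^\top a^\circ),\qquad \vartheta\in[-c_1b,c_1b]^n,$$
lie in $\mathcal U$.

Let $x(\vartheta)$ be the true solution under $\rho_\vartheta$, and put $\Sigma:=\mathbb P^\star aa^\top$. The Hessian of the true regret $R_\vartheta$ is $I+O(b)$ within distance $O(b)$ of $0$. The implicit function theorem gives $x(\vartheta)=O(b)$ and $Dx(\vartheta)=-\Sigma+O(b)$. The Fisher information per sample is $\Sigma+O(b)$.

We now use the van Trees argument [15]. Give $\vartheta$ a product cosine-squared prior on its cube, whose Fisher information is $O(b^{-2})$. Let $S$ be the $\vartheta$-gradient of the joint log-density of $\vartheta$ and the sample, and average over both. For any bounded rule $x'$, integration by parts gives
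$$\mathbb E[(x'-x(\vartheta))^\top S]=\mathbb E\operatorname{tr}Dx(\vartheta).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|x'-x(\vartheta)|^2\ge\frac{(\sigma^2-Cb)^2}{N(\sigma^2+Cb)+Cb^{-2}}\ge\frac{\sigma^2}N-CN^{-4/3}.$$
Take $x'$ to be the projection of $\tilde x$ onto a ball of radius $O(b)$ containing every $x(\vartheta)$. Convexity and the Hessian bound give $R_\vartheta(\tilde x)\ge\frac12(1-Cb)|x'-x(\vartheta)|^2$. So, for some $\vartheta$, the rule $\tilde x$ has expected regret at least $\sigma^2/(2N)-CN^{-4/3}$.

Under $\rho_\vartheta$, the constant $\sigma^2$ changes by $O(b)$. The uniform version of Theorem 1 therefore bounds the expected regret of SAA by $\sigma^2/(2N)+CN^{-4/3}$. ■

## V. Special Case: The Newsvendor Problem

Consider the example of [1], with $f(x,\xi)=cx-q\min\{x,\xi\}$, $0<c<q$, $\mathcal X=\Xi$ a compact interval, and $\|\cdot\|=|\cdot|$. We use the original coordinates and write $\rho_0:=\rho(x^\star)$ and $\rho_0':=\rho'(x^\star)$. Put $\kappa:=\sqrt{\varepsilon/(2\rho_0)}$ for $p=1$ and $\kappa:=\varepsilon$ for $p=\infty$.

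*Proposition 3:* Under Assumption 1 and (3),
$$\mathbb ER(\hat x_0)-\mathbb ER(\hat x_\varepsilon)=\frac{q\kappa}{6N}-\frac{q\rho_0'^2\kappa^4}{72\rho_0}+o\Big(\frac\kappa N\Big).$$
If $\rho_0'\neq0$, the asymptotically best radius in the range (3) is $\varepsilon=2\rho_0\kappa_\star^2$ for $p=1$ and $\varepsilon=\kappa_\star$ for $p=\infty$, where
$$\kappa_\star:=\Big(\frac{3\rho_0}{\rho_0'^2N}\Big)^{1/3}.$$
The resulting gain is $(1+o(1))q\kappa_\star/(8N)$.

*Proof:* There is one kink, with $t_1=q(\xi-x^\star)$, $\alpha_1=s_1=q$ and $H=q\rho_0$. Assumption 2 holds with $U=1$ at the kink and $U=0$ elsewhere. For $p=1$, we find $\lambda^\star=q/2$ and $\Omega=\{\pm(2\rho_0)^{-1/2}\}$. For $p=\infty$, we find $\Omega=\{\pm1\}$. So Assumption 3 holds. In both cases,
$$\chi(\xi)=\frac q2\operatorname{sgn}(\xi-x^\star)\Big(1-\frac{|\xi-x^\star|}\kappa\Big)_+ .$$
This gives $\gamma h=q\kappa/6$ and $\mathbb P^\star\chi=q\rho_0'\kappa^2/6+o(\kappa^2)$.

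Since $m=1$, the set $\mathcal Z$ is empty and $\Theta=\Theta_0=0$. Also, the mean of $V_1$ is $O(h)$-Lipschitz. Hence (7), Proposition 2 and Lemma 3 hold with the smaller value $\delta=h\nu+\nu^{3/2}\sqrt h$, which still satisfies $\eta\nu\le\delta$. The error in (14) is then $o(h/N)$. In the original coordinates, the bias term in (14) is $(\mathbb P^\star\chi)^2/(2H)$, which proves the expansion. Maximizing its leading terms over $\kappa$ gives $\kappa_\star$. ■

## VI. Concluding Remarks

For two-stage LPs satisfying Assumptions 1–3, Wasserstein *ex-ante* regret minimization smooths the kinks of the cost without being given a kernel. For order $\infty$, and for order $1$ under the conditions of Proposition 1, this lowers the expected true cost below that of SAA for large $N$ and suitable radii. The gain is of second order, which is consistent with [4], and no rule can guarantee a larger order near the true density.

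Several questions remain open. For $p=1$, formula (5) holds beyond the cases of Proposition 1, but we do not claim that $\gamma$ is positive there. The analysis does not cover orders $1<p<\infty$, worst cases violating Assumption 3, optima on the boundary of $\mathcal X$, or the order-$1$ surrogate of [1].
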